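# Fast Switching Makes Competing Innovations of Any Quality Ratio Coexist on Transitive Networks of Superlinear Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the individual-level stochastic version of a two-layer adoption-opinion model in which dissatisfied users of one technology can only switch to the other. No predisposition is required, so a technology may depend entirely on word of mouth. We prove that, for any ratio between the dissatisfaction rates, both technologies survive forever on every infinite vertex-transitive network of superlinear growth. The conditions are that both start with positive density and that dissatisfaction is slow enough compared with switching, by an amount that depends on the ratio and on the network. Every individual then divides its adoption time between the technologies in inverse proportion to their dissatisfaction rates. Under the same conditions, coexistence lasts for a time exponential in the population size on tori of dimension at least two and on bounded-degree expanders. On the line, the conclusion fails.

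*Keywords:* Social networks and opinion dynamics, innovation diffusion, interacting particle systems, coexistence.

## 1. Introduction

Whether a market can sustain two competing technologies is a basic question in the study of innovation diffusion. Economic theory emphasizes lock-in: under increasing returns, chance events are amplified until one alternative disappears (David, 1985; Arthur, 1989). Stochastic contagion models point the same way. In the multitype contact process on $\mathbb Z^d$ with equal death rates, the type with the larger birth rate drives out the other (Neuhauser, 1992). Coexistence is known for the symmetric threshold voter model (Liggett, 1994), where neither type has an advantage.

Alutto et al. (2026a) reach the opposite conclusion in a deterministic model that couples dissatisfaction-driven switching with the opinion dynamics of Friedkin and Johnsen (1990). At their equilibrium, adoption levels are inversely proportional to the dissatisfaction rates, so no monopoly arises. Alutto et al. (2026b) extend the model to several technologies and prove convergence under weak feedback. Both works describe well-mixed communities with positive predispositions. The first feature removes chance, and the second lets a dissatisfied user adopt a rival that nobody uses. They therefore leave open whether coexistence holds among discrete individuals who choose at random and learn from a few neighbors.

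The closest rigorous results for such populations concern a single contagion with temporary immunity, the SIRS process. Durrett and Neuhauser (1991) prove that it persists on $\mathbb Z^2$ for every positive rate of immunity loss when the infection is strong enough. Friedrich et al. (2022) prove exponentially long survival on expanders of growing degree. Lam and Nguyen (2026) do so on sparse random graphs when immunity is lost quickly. In these models susceptibility returns by itself. In ours, the pool of potential users of each technology is refilled only by its rival, which must survive too.

On a sparse network, local counting suggests that a poor technology should disappear. If it loses users $K$ times faster than its rival and degrees are at most $\Delta$, then one of its adopters, surrounded by satisfied users of the rival, converts roughly $\Delta/K$ of them. We show that it survives nonetheless. For every $K$, if dissatisfaction is slow enough compared with switching and both technologies start with positive density, the following hold.

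- On every infinite vertex-transitive graph of superlinear growth, both technologies survive, and the market-share law of Alutto et al. (2026a) holds almost surely for the time averages of every individual (Theorem 10). This covers $\mathbb Z^d$ for $d\ge2$, regular trees of degree at least three, and the Cayley graphs of all finitely generated groups that are not virtually cyclic.
- On tori of dimension at least two and on bounded-degree expanders, both technologies are present for an exponentially long time (Theorem 11).

Predispositions may be zero and the social layer is arbitrary. The first statement is false on $\mathbb Z$ (Proposition 12).

Survival comes from clusters of dissatisfied users, which grow slowly and convert at once, as in forest-fire models (Drossel and Schwabl, 1992). The main estimate, Lemma 3, bounds the probability that such conversions carry competition to a distant edge by a percolation probability. It holds whatever the rest of the network does, which makes up for the lack of monotonicity. We use it to build finite subnetworks that sustain themselves, and we link them by a block construction (Durrett, 1995).

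Section 2 defines the model. Section 3 constructs the self-sustaining subnetworks, Section 4 proves the main results, and Section 5 lists open questions.

### 1.1 Notation

Graphs are undirected and have degrees at most $\Delta$. Disjoint edges or subgraphs are vertex-disjoint. We write $B_r$ for a ball of radius $r$ and $\partial U$ for the set of edges leaving $U$. A vertex-transitive graph has *superlinear growth* if $\limsup_r|B_r|/r=\infty$. Technologies are indexed by $k,\ell\in\{1,2\}$ with $\ell\ne k$.

## 2. Model Description

Each vertex $i$ of a connected graph $G=(V,E)$ is one individual. Its state is susceptible ($S$), adopter of technology $k$ ($A^{[k]}$), or dissatisfied with technology $k$ ($D^{[k]}$). Let $a_i^{[k]}(t)$ be the indicator that $i$ is in $A^{[k]}$ at time $t$. Given the past, individuals update independently, with transition probabilities

$$
\begin{aligned}
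S\to A^{[k]}&:\quad \beta_i^{[k]}x_i^{[k]}(t)\textstyle\sum_jW_{ij}a_j^{[k]}(t),\\
A^{[k]}\to D^{[k]}&:\quad \delta_i^{[k]},\\
D^{[\ell]}\to A^{[k]}&:\quad \gamma_i^{[k]}x_i^{[k]}(t).
\end{aligned}\tag{1}
$$

Opinions evolve as

$$
x_i^{[k]}(t+1)=(1-\lambda_i^{[k]}-\xi_i^{[k]})x_i^{[k]}(0)+\lambda_i^{[k]}\sum_j\tilde W_{ij}x_j^{[k]}(t)+\xi_i^{[k]}\sum_jW_{ij}a_j^{[k]}(t).\tag{2}
$$

Taking expectations in (1)–(2) and neglecting correlations gives the equations of Alutto et al. (2026a).

**Assumption 1.** The matrices $W$ and $\tilde W$ are row-stochastic. All parameters and predispositions $x_i^{[k]}(0)$ lie in $[0,1]$, with $\beta_i^{[1]}+\beta_i^{[2]}\le1$ and $\lambda_i^{[k]}+\xi_i^{[k]}\le1$. For some $\kappa\in(0,1)$, some integer $K\ge1$ and some $\delta\in(0,1/(4K)]$,

$$
\beta_i^{[k]},\gamma_i^{[k]},\xi_i^{[k]}\ge\kappa,\qquad W_{ij}\ge\kappa\ \text{ if }\{i,j\}\in E,\qquad \delta\le\delta_i^{[k]}\le K\delta .
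$$

**Assumption 2.** Initial states are independent, and each individual starts in each of $A^{[1]}$ and $A^{[2]}$ with probability at least $\rho>0$.

The constant $K$ bounds the quality gap. We will take $\delta$ small with $K$ and $\kappa$ fixed. The case of interest is $x(0)=0$.

Only three local rules enter the coexistence proofs. Call technology $k$ *available* to individuals in $S$ or $D^{[\ell]}$. Give each individual two clocks and a coin. In each step, independently, the $k$-clock of $i$ rings with probability $\delta_i^{[k]}$ and the coin shows heads with probability $p=\kappa^4$. A process on a finite graph is *admissible* if in each step:

(a) an individual in $A^{[k]}$ moves to $D^{[k]}$ if its $k$-clock rings, and stays otherwise;

(b) a non-adopter keeps its state or adopts an available technology;

(c) a non-adopter whose coin shows heads must adopt if some neighbor is an adopter of a technology available to it at both the current and the previous time.

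The remaining freedom may be used in any way, provided that the clocks and coins of each step are independent of the past.

**Proposition 1.** *Under Assumption 1, the model (1)–(2) can be constructed so that its restriction to any finite subgraph, from any time on, is admissible.*

**Proof.** Opinions stay in $[0,1]$ by induction. If a neighbor of $i$ is in $A^{[k]}$ at times $t-1$ and $t$, then $x_i^{[k]}(t)\ge\kappa^2$. If $k$ is available to $i$, its adoption probability is therefore at least $\kappa^4$. Let $i$ adopt when an independent uniform variable falls below its total adoption probability, and declare heads when that variable is below $p$. ∎

A *round* consists of $N=\lceil1/\delta\rceil$ steps. For every integer $\tau\ge1$,

$$
e^{-2K\tau}\le(1-K\delta)^{\tau N}\le\mathbb P(\text{a given clock is silent for }\tau\text{ rounds})\le e^{-\tau}.\tag{3}
$$

To *hold* an adopter means to require that the clock of its technology stays silent.

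## 3. Switching Fronts and Self-Sustaining Subnetworks

In this section we study an idealization in which switching is instantaneous. Times are measured in rounds unless steps are mentioned.

### 3.1 Ideal dynamics

The states $A^{[k]}$ and $D^{[k]}$ have *color* $k$, and $S$ has no color. An edge is

- *live* if its endpoints are in $A^{[1]}$ and $A^{[2]}$;
- *clean* if it is live or its endpoints have the same color;
- *dead* if it is not clean and neither endpoint is an adopter.

Adoptions never destroy a live edge and never create a dead one. A configuration is *settled* if every edge is clean or dead. A graph is *clean* if all its edges are, and *seeded* if it contains two disjoint live edges.

An *ideal process* on a finite graph is a sequence of settled configurations. In each step the clocks first act as in (a). Then some non-adopters, possibly including those just created, adopt an available technology. They are chosen so that the result is settled and has no new dead edge. This is always possible, since all non-adopters may adopt. The choice is otherwise arbitrary, provided that the clocks of each step are independent of the past.

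In an ideal process, clean edges stay clean, and every edge at an adopter is clean. The restriction of an ideal process to a subgraph is ideal, and so is its continuation from a stopping time.

**Lemma 2.** *Consider an ideal process from a given configuration, and disjoint subgraphs $H_1,\dots,H_m$. Let $\mathcal E_i$ be an event determined by the trajectory in $H_i$ over a fixed number of steps. Suppose that $\mathcal E_i$ has probability at least $q$ for every ideal process on $H_i$ from that configuration. Then the indicators of the $\mathcal E_i$ stochastically dominate independent Bernoulli$(q)$ variables. The same holds for admissible processes.*

**Proof.** For a history in $H_i$, let $v_i$ be the least conditional probability of $\mathcal E_i$ over all ways of continuing. By backward induction, $v_i=\mathbb E g_i$. Here $g_i$ is the minimum of $v_i$ over the one-step extensions permitted by the next clocks and coins in $H_i$. Given the past, the $g_i$ are independent, and the actual next value of $v_i$ is at least $g_i$.

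Let $\varphi$ be increasing on $\{0,1\}^m$. Its multilinear extension is increasing on $[0,1]^m$, so $\varphi(v_1,\dots,v_m)$ is a submartingale. It starts at or above $\varphi(q,\dots,q)$ and ends at $\varphi(\mathbf 1_{\mathcal E_1},\dots,\mathbf 1_{\mathcal E_m})$. ∎

### 3.2 Transport of live edges

Let $\tau\ge1$ be an integer, and close each vertex of a finite connected graph $F$ independently with probability $e^{-\tau}$. We call $F$ *$\tau$-reliable* if any two given vertices are joined, with probability at least $1/2$, by a path whose interior vertices are open. By a union bound, this holds if $\operatorname{diam}F\le e^\tau/2$. Set

$$q_\tau=e^{-36K\tau}.$$

**Lemma 3.** *Consider an ideal process on a $\tau$-reliable graph $F$ that is initially clean and seeded. For every edge $e$ and every integer $t\in[2\tau,4\tau]$, the edge $e$ is live at time $t$ with probability at least $q_\tau$.*

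**Proof.** The idea is to hold the foremost adopter of the invading color. The front then cannot retreat, while the individuals ahead of it become dissatisfied.

Suppose that both endpoints of $e$ have color 1, and that one or two disjoint live edges are given. Let $Z$ be the set of their endpoints in $A^{[1]}$. By the backward induction of Lemma 2, we may assume that adoptions are a deterministic function of the clocks so far.

Call a vertex *open* if its 1-clock rings in the next $\tau$ rounds. With probability at least $1/2$ there is a path from $Z$ to $e$ whose interior vertices are open and outside $Z\cup e$. This event does not depend on the clocks in $Z\cup e$. Select such a path $v_1,\dots,v_r$ by a fixed rule, taking a single vertex if $Z$ meets $e$. Require further that $v_1$ and $v_r$ are open and that the at most two other vertices of $Z\cup e$ are not. By (3), all this has probability at least

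$$\tfrac12(1-e^{-1})^2e^{-4K\tau}\ge\tfrac16e^{-4K\tau}.$$

Now condition on all the 1-clocks. Let $v_0$ be the other endpoint of the given live edge at $v_1$. As long as both endpoints of $e$ have color 1, define the *front* as the largest $j$ such that $v_j$ has color 2. Then $j<r$, and the clean edge $v_jv_{j+1}$ is live. In each step, hold the current $v_j$. Hold also the $A^{[2]}$ endpoint of the second given edge, if there is one. These requirements concern at most two 2-clocks per step, chosen before the step. They are therefore all met with probability at least $e^{-4K\tau}$.

When they are met, the front never decreases and the second edge stays live. Suppose that $e$ kept color 1 for all $\tau$ rounds, and let $j$ be the final front. Then $v_{j+1}$ has had color 1 throughout, and its 1-clock has rung. It is thus in $D^{[1]}$, although $v_jv_{j+1}$ is live. This is a contradiction.

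Hence, with probability at least $e^{-8K\tau}/6$, an endpoint of $e$ adopts technology 2 within $\tau$ rounds while the second edge, if any, is still live. At the first such step, either $e$ is live or both its endpoints are in $A^{[2]}$. The latter cannot happen on the event we constructed if both endpoints started as adopters, since one of them is not open.

Apply this argument with the two edges that make $F$ seeded. If it ends with both endpoints of $e$ adopting the same technology, apply it again with the colors exchanged and the remaining live edge. Thus $e$ is live at some step of the first $2\tau$ rounds with probability at least $e^{-16K\tau}/36$. This is trivially true if $e$ starts live. Holding both endpoints until time $t$ costs at most a factor $e^{-16K\tau}$, and $36<e^4$. ∎

**Corollary 4.** *In the setting of Lemma 3, let $q=q_\tau$. Suppose that $F$ contains $m$ disjoint subgraphs, each with at least $4/q$ disjoint edges. Then, with probability at least $q/2$, at least $qm/4$ of them are seeded at time $t$.*

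**Proof.** Select $s=\lceil4/q\rceil$ disjoint edges in each subgraph, and let $X$ be the fraction of these edges that are live at time $t$. Since $\mathbb EX\ge q$ and $X\le1$, we have $\mathbb P(X\ge q/2)\ge q/2$. If $g$ subgraphs are seeded, then $X\le g/m+1/s$. ∎

### 3.3 Reservoirs

**Definition 5.** An *$n$-reservoir* is a connected graph $H$ with at most $n$ vertices, together with an integer period $1\le T\le n$ and a nonempty class of *rich* configurations. Richness implies that $H$ is seeded, depends only on the set of live edges, and is preserved when this set grows. For all dissatisfaction rates allowed by Assumption 1 and every ideal process from a clean configuration, we require:

(R1) if $H$ is initially seeded, it is rich at time $T$ with probability at least $1/n$;

(R2) if $H$ is initially rich, then for each integer $t\in[T,2T]$ it is rich at time $t$ with probability at least $1-n^{-240K}$.

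We will use a standard way of splitting trees. Root a tree, and repeatedly remove a lowest subtree with at least $s$ vertices. Each piece has at most $\Delta s$ vertices, and fewer than $s$ vertices are left over. This gives two facts.

- A tree with at least $2\Delta Bs$ vertices contains $B$ disjoint subtrees with at least $s$ vertices each. In particular, $4\Delta B$ vertices guarantee $B$ disjoint edges.
- A tree with at least $s$ vertices can be partitioned into subtrees with between $s$ and $(\Delta+1)s$ vertices.

**Proposition 6.** *There is $c_0=c_0(\Delta,K)>0$ such that, for large $n$, every connected graph $H$ with between $\sqrt n$ and $n$ vertices and diameter at most $L=\exp(c_0\sqrt{\log n})$ is an $n$-reservoir. Its period depends only on $n$, $\Delta$ and $K$.*

**Proof.** Let $\tau=\lceil\log4L\rceil$, $q=q_\tau$ and $B=\lceil64/q^3\rceil$. The graph $H$ and all subtrees of a breadth-first spanning tree are $\tau$-reliable. Say that such a subtree has *level $j$* if it has at least $2(2\Delta B)^{j+1}$ vertices. It then contains $B$ disjoint edges. If $j\ge1$, it also contains $B$ disjoint trees of level $j-1$. Put $t_0=4\tau$ and $t_{j+1}=2\tau+2t_j$.

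*Claim.* A clean seeded tree of level $j$ is seeded at any given integer time $t\le t_j$ with probability at least $q/4$.

For $t\le4\tau$, hold two disjoint live edges. This settles $j=0$. For level $j+1$ and $t>4\tau$, write $t=2\tau+t'+t''$ with $t',t''\le t_j$. By Corollary 4, with probability at least $q/2$, at least $qB/4$ of the subtrees of level $j$ are seeded at time $2\tau$. By induction, each of these is seeded at time $t$ with probability at least $(q/4)^2$. By Lemma 2, at least one of them is, with probability at least $1-e^{-q^3B/64}\ge1/2$. This proves the claim.

Let $j$ be the least integer with $2^j\ge q^{-2}$. Set $M=\lceil q^{-2}\rceil$, $B'=\lceil32M/q^2\rceil$ and $T=t_j/2=(3\cdot2^j-1)\tau$. For $H$ to contain $B'$ disjoint trees of level $j$, it suffices that it has $\exp(C\log^2(1/q))$ vertices, where $C=C(\Delta)$. Since $\log(1/q)\le72Kc_0\sqrt{\log n}$ for large $n$, this number is at most $\sqrt n$ when $c_0$ is small. Fix such trees.

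Call $H$ *rich* if at least $M$ of these trees are seeded, and *replenished* if at least $qB'/4$ are. If $H$ is seeded, Corollary 4 shows that it is replenished $2\tau$ rounds later with probability at least $q/2$. If $H$ is replenished, it is rich at any given integer time at most $2T$ later with probability at least $1-e^{-M/4}$. This follows from the claim, Lemma 2 and the Chernoff bound. Together these give (R1).

For (R2), consider the times $0,2\tau,\dots,2\tau R$, where $R=\lfloor T/(2\tau)\rfloor\in[q^{-2},3q^{-2}]$. By the claim and Lemma 2, a graph that starts rich fails to be seeded at a given one of these times with probability at most $e^{-qM/4}$. Each time it is seeded, it is replenished at the next one with probability at least $q/2$. The probability that it is not rich at a given time $t\in[T,2T]$ is therefore at most

$$Re^{-qM/4}+e^{-qR/2}+e^{-M/4}\le e^{-1/(5q)}.$$

Since $1/q\ge L$, this is below $n^{-240K}$ for large $n$. ∎

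Networks that grow more slowly need a second construction. For large $m$, let $\tau_m=\lfloor(\log m)/(360K)\rfloor$. An *$m$-loom* is a $\tau_m$-reliable graph containing $m$ disjoint *rows* and $m$ disjoint *columns*. Rows and columns are $\tau_m$-reliable subgraphs, and each row has $m$ disjoint edges in common with each column.

**Proposition 7.** *For large $m$ and $m\le n\le m^{20}$, every $m$-loom with at most $n$ vertices is an $n$-reservoir.*

**Proof.** Here $q=q_{\tau_m}\ge m^{-1/10}$. Let $T=2\tau_m$. Call the loom rich if at least $qm/4$ rows, or at least $qm/4$ columns, are seeded. Corollary 4, applied to the loom and its rows, gives (R1).

Now let $t\in[T,2T]$, and apply Corollary 4 to a seeded row and its intersections with the columns. With probability at least $q/2$, this row alone makes at least $qm/4$ columns seeded at time $t$. By Lemma 2, all of $qm/4$ seeded rows fail with probability at most $e^{-q^2m/8}\le n^{-240K}$. The same argument applies to columns, which gives (R2). ∎

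**Proposition 8.** *Every infinite, connected, vertex-transitive graph of superlinear growth contains $n$-reservoirs for arbitrarily large $n$.*

**Proof.** We use the dichotomy that Duminil-Copin et al. (2020) use for percolation.

- If $\liminf_r|B_r|/r^d<\infty$ for some $d$, then $G$ is quasi-isometric to a Cayley graph of polynomial growth (Trofimov, 1984). As the growth is superlinear, the group contains $\mathbb Z^2$ (Gromov, 1981; Lyons and Peres, 2016, Chapter 7).
- Otherwise, for each $\epsilon>0$ there is $c_\epsilon>0$ such that $|\partial U|\ge c_\epsilon|U|^{1-\epsilon}$ for all finite $U$ (Coulhon and Saloff-Coste, 1993; Lyons et al., 2008, Lemma 7.2).

We split the second alternative according to whether $\inf_U|\partial U|/|U|$ is positive.

*Case 1: polynomial growth.* We obtain a map $f:\mathbb Z^2\to V$ that sends neighbors to points at bounded distance. The distance between $f(u)$ and $f(v)$ tends to infinity uniformly as $|u-v|\to\infty$. Taking balls of a fixed radius around the $f(u)$ gives connected sets $V_u$ and an integer $b$ such that

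$$
2\le|V_u|\le b,\qquad V_u\cap V_v\neq\emptyset\ \text{ if }u\sim v,\qquad V_u\cap V_v=\emptyset\ \text{ if }|u-v|_\infty>b.\tag{4}
$$

For $Q\subset\mathbb Z^2$, let $G_Q$ be the subgraph induced on $\bigcup_{u\in Q}V_u$.

Fix a large constant $w>b$. Divide a square $\Lambda$ of side $2wm^2$ into $w\times w$ tiles. Take $m$ horizontal strips of width $wm$, separated by gaps of the same width, and likewise $m$ vertical strips. By (4), the corresponding subgraphs satisfy the disjointness and intersection conditions for the rows and columns of a loom in $G_\Lambda$.

It remains to check reliability. Call $u$ *bad* if $V_u$ contains a closed vertex. Each vertex lies in at most $(b+1)^2$ of the sets $V_u$. So a pair of adjacent tiles contains $w$ bad sites with probability at most $C(w,b)e^{-\tau_mw/(b+1)^2}$. This is below $m^{-5}$ for large $m$, if $w$ was chosen large enough. There are at most $8m^4$ such pairs. Hence, with probability tending to one, every pair contains fewer than $w$ bad sites.

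On this event, every pair is crossed lengthwise by a straight line without bad sites, and every tile is so crossed in both directions. These lines link up along any sequence of adjacent tiles. Moreover, the tiles of two given sites contain no bad site with probability tending to one. So $G_\Lambda$, its rows and its columns are $\tau_m$-reliable for large $m$. Proposition 7 applies with $n=b(2wm^2)^2$.

*Case 2: $\inf_U|\partial U|/|U|>0$.* Balls grow exponentially, and Proposition 6 applies to large balls.

*Case 3: superpolynomial growth and $\inf_U|\partial U|/|U|=0$.* We first extract a weak expander, by an extremal argument in the manner of Komlós and Szemerédi (1996); see also Le Coz and Gournay (2019). Let $\phi(U)=|\partial U|/|U|$ and $g(x)=2-1/\log(x+e)$. Among nonempty sets whose size is below a given bound, choose $H$ minimizing $\phi(H)g(|H|)$, and put $n=|H|$. As the bound grows, the minimum tends to zero, so $n\to\infty$.

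Let $U\subset H$ with $0<|U|\le n/2$. By minimality, twice the number of edges between $U$ and $H\setminus U$ is

$$
|\partial U|+|\partial(H\setminus U)|-|\partial H|\ge\phi(H)|U|\Big(\frac{g(n)}{g(n/2)}-1\Big)\ge\frac{c\,\phi(H)|U|}{\log^2n}.
$$

The isoperimetric inequalities give $\phi(H)\ge n^{-o(1)}$. Hence every such $U$ has at least $h|U|$ neighbors in $H\setminus U$, where $h\le1$ and $h=n^{-o(1)}$.

Let $r=\lceil3h^{-1}\log n\rceil$, and let $X\subset H$ with $|X|\le n^{1/3}$. In the graph $H\setminus X$, the neighborhoods of a nonempty set of size at least $2|X|/h$ grow by a factor $1+h/2$ per step until their size exceeds $n/2$. Any two such sets are therefore within distance $2r$ in $H\setminus X$. In particular $\operatorname{diam}H\le2r$, and $H$ has a spanning tree of diameter at most $4r$.

Removing $X$ from this tree leaves at most $\Delta|X|+1$ components. For large $n$, one of them has size at least $2|X|/h$. Let $o$ be one of its vertices. Then all but at most $|X|+2|X|/h\le\sqrt n$ vertices of $H$ are within distance $6r$ of $o$ in $H\setminus X$.

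Let $m=\lfloor n^{1/10}\rfloor$. As rows, take $m$ disjoint subtrees of the spanning tree, each with at least $n^{2/3}$ disjoint edges. Build the columns greedily, as in the construction of shallow minors by Plotkin et al. (1994). Let $X$ be the union of the earlier columns, and find $o$ as above. In each row choose $m$ disjoint edges whose endpoints are within distance $6r$ of $o$ in $H\setminus X$. Join these edges to $o$ by shortest paths in $H\setminus X$ to form the next column.

The columns use at most $m^3(6r+2)\le n^{1/3}$ vertices in total, so the construction can be completed. The graph $H$, the rows and the columns have diameter at most $14r=n^{o(1)}$, so they are $\tau_m$-reliable. Proposition 7 applies. ∎

## 4. Coexistence Analysis

We now return to finite switching speed. A reservoir is *good* if it is rich and has no dead edge. Adoptions preserve this property.

### 4.1 Propagation between reservoirs

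**Proposition 9.** *Let $\epsilon>0$ and $n\ge n_0(\epsilon,K)$. There is $\delta_0=\delta_0(n,\epsilon,K,\kappa)>0$ such that the following holds for $\delta\le\delta_0$. Let $\Gamma$ be a connected graph with at most $10n$ vertices, containing disjoint $n$-reservoirs $H$ and $H'$ of the same period. Consider an admissible process on $\Gamma$ in which $H$ is initially good, over a block of $n^{118K}N+\lceil\delta^{-1/2}\rceil$ steps. With probability at least $1-\epsilon$:*

*(i) both $H$ and $H'$ are good at the end of the block;*

*(ii) every individual of $\Gamma$ visits both $A^{[1]}$ and $A^{[2]}$ during the block;*

*(iii) both technologies have adopters in $\Gamma$ at every step.*

**Proof.** We first prove (i) and (ii) for ideal processes. We then transfer them to admissible processes and deduce (iii).

*Ideal processes.* Suppose that $H$ starts clean and rich. Let $t^*=n^{118K}$ and $\tau=\lceil\log20n\rceil$. Every connected subgraph of $\Gamma$ is $\tau$-reliable, and $q=q_\tau\ge n^{-37K}$ for large $n$. Every integer in $[T,t^*]$ is a sum of at most $t^*$ integers in $[T,2T]$. By (R2), $H$ is therefore rich at all integer times in $[T,t^*]$, except with probability at most $n^{-4K}$.

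Order the vertices of $\Gamma$ so that each lies in $H$ or is adjacent to an earlier one. From time $T$ on, perform trials of length $T+4\tau$, with the following successive tasks.

The first tasks are to make each vertex $i$, in order, visit both adopter states. The earlier vertices have been adopters, so their edges are clean. Together with $H$, these edges form a clean connected graph containing an edge at $i$. If $H$ is rich, Lemma 3 makes this edge live after $2\tau$ rounds with probability at least $q$. In the next round, with probability at least $e^{-3K}$, the clock of $i$ rings while the other endpoint is held. Then $i$ switches. When these tasks are complete, $\Gamma$ is clean.

The last task is to make $H'$ rich. Choose disjoint edges $e_1,e_2$ of $H'$, labeled so that some path from $H$ to $e_2$ avoids $e_1$. Use Lemma 3 to make $e_1$ live. Then hold both its endpoints for $2\tau$ rounds, and apply Lemma 3 to the union of $H$, that path and $e_2$. The clocks of this union are independent of those of $e_1$. Now $H'$ is seeded, and (R1) applies.

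Count a trial as successful also if $H$ has failed to be rich at some integer time from $T$ up to the end of the trial. Each trial then succeeds with conditional probability at least $q^3/n\ge n^{-112K}$. There are at most $10n+1$ tasks, so $n^{115K}$ trials suffice with probability tending to one. They end before time $t^*-T$, after which (R2) applies to $H'$ too. For large $n$ we conclude that, with probability at least $1-\epsilon/2$, property (ii) holds by time $t^*$, and at that time both reservoirs are clean and rich.

*Admissible processes.* Now $n$ is fixed, and constants may depend on $n,K,\kappa$ but not on $\delta$. Call a step *regular* if it starts from a settled configuration, and *transient* otherwise. A *fault* is a ring in $\Gamma$ during a transient step, or two rings in the same regular step.

Observe the process only at the times when it is settled. A single ring in a settled configuration creates no dead edge. So, until the first fault, the observed process is ideal, driven by the clocks of the regular steps. From the first fault on, complete it to an ideal process by letting all non-adopters adopt. Its initial configuration arises from the true one by adoptions alone, so $H$ starts clean and rich.

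Consider the first $t^*N$ steps of the observed process, stopped at the first fault. The number of adoptions is at most $|\Gamma|$ plus the number of rings in regular steps, so it has expectation $O(1)$. In an unsettled configuration, some non-adopter has a neighbor that is an adopter of a technology available to it. By rule (c), an adoption or a fault then occurs within two steps with probability at least $p$. The expected number of transient steps is therefore $O(1)$.

Consequently, a fault has probability $O(\delta)+t^*N\,O(\delta^2)=O(\delta)$. With probability $1-O(\sqrt\delta)$, there are at most $\delta^{-1/2}$ transient steps, and no clock rings in the $\lceil\delta^{-1/2}\rceil$ steps after the last observation. The configuration at the end of the block then arises from the last observed one by adoptions alone. So (i) and (ii) hold with probability at least $1-\epsilon$ for small $\delta$.

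*Property (iii).* Modify the process from the first time at which some technology has no adopter in $\Gamma$. From then on, allow only the adoptions forced by (c), each copying a neighbor that forces it. The modified process is admissible, and the lost technology never returns. It satisfies (i) and (ii) only if the original process satisfies (i), (ii) and (iii). Apply the previous bound to the modified process. ∎

### 4.2 Infinite networks

A *chain* is a sequence of disjoint connected sets $V_j$, with consecutive sets adjacent. Each set has at most $5n$ vertices and contains an $n$-reservoir, and all the periods are equal.

Divide time into blocks as in Proposition 9. For $j+r$ even, let the site $(j,r)$ stand for the subgraph on $V_j\cup V_{j+1}$ during block $r$. Call the site *fed* if one of its two reservoirs is good at the start of the block. Call it *successful* if it is not fed, or if (i)–(iii) of Proposition 9 hold for it. A fed successful site $(j,r)$ feeds both sites $(j\pm1,r+1)$.

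Sites of the same level $r$ use disjoint subgraphs. By Propositions 1 and 9 and Lemma 2, applied level by level, the successful sites dominate an independent set of *open* sites of density $1-\epsilon$. Every reservoir has a rich configuration made of adopters only. Under Assumption 2, the sites of level 0 are therefore fed independently with probability at least $\rho^n$.

The fed sites thus contain the *wet* sites of an oriented percolation. In this percolation, level 0 is wet independently with a positive density, and $(j,r+1)$ is wet if one of $(j\pm1,r)$ is wet and open. We fix $\epsilon>0$ small enough that the following standard facts hold for every positive initial density (Durrett, 1984, 1995; Durrett and Schonmann, 1988).

(P1) If $j$ ranges over $\mathbb Z$, then almost surely $(0,2r)$ is wet and open for infinitely many $r$. For all large $r$, this event has probability at least $1/2$.

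(P2) If $j$ ranges over an interval of length $J$, there is $c>0$ such that level $\lceil e^{cJ}\rceil$ contains a wet site with probability tending to one as $J\to\infty$.

**Theorem 10.** *Let $G$ be an infinite, connected, vertex-transitive graph of superlinear growth. For every $K$ and $\kappa$ there are $\delta_0>0$ and $c>0$ such that the model (1)–(2), under Assumptions 1 and 2 with $\delta\le\delta_0$, has the following properties.*

*(i) Almost surely, every individual adopts each technology infinitely many times.*

*(ii) For all $i$ and $k$, $\liminf_{t\to\infty}\mathbb P(a_i^{[k]}(t)=1)\ge c$.*

*(iii) Almost surely, for every $i$,*

$$
\lim_{t\to\infty}\frac{\sum_{s\le t}a_i^{[2]}(s)}{\sum_{s\le t}a_i^{[1]}(s)}=\frac{\delta_i^{[1]}}{\delta_i^{[2]}}.
$$

*The constants $\delta_0$ and $c$ do not depend on $\rho$, on the predispositions, or on the social layer.*

**Proof.** By Proposition 8, $G$ contains an $n$-reservoir with $n\ge n_0(\epsilon,K)$. Take $\delta_0$ from Proposition 9. Fix $i$. By transitivity and compactness, there is a doubly infinite geodesic $(u_s)$ with $u_0=i$. Move a copy of the reservoir, by an automorphism, so that it contains $u_{4nj}$. Let $V_j$ be its union with $\{u_s:-2n\le s-4nj<2n\}$. These sets form a chain with $i\in V_0$.

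Whenever $(0,2r)$ is wet and open, $i$ visits both adopter states during block $2r$. So (P1) gives (i).

For (ii), take $t$ large and consider the last even block completed by time $t$. With probability at least $1/2$, individual $i$ visits $A^{[k]}$ in this block. Hold it from its first visit until time $t$, which takes at most $3(n^{118K}+1)$ rounds. By (3), we can take $c=\frac12\exp(-6K(n^{118K}+1))$.

For (iii), the sojourns of $i$ in $A^{[1]}$ and $A^{[2]}$ alternate, and there are infinitely many by (i). The successive sojourns in $A^{[k]}$ are independent and geometric with mean $1/\delta_i^{[k]}$. The strong law of large numbers gives the limit. ∎

### 4.3 Finite networks

**Theorem 11.** *Fix $K$, $\kappa$ and one of the following families of graphs:*

- *the tori $(\mathbb Z/L\mathbb Z)^d$, for a fixed $d\ge2$;*
- *the graphs of degree at most $\Delta$ in which every set $U$ with $|U|\le|V|/2$ has at least $h|U|$ neighbors outside $U$, for fixed $\Delta$ and $h>0$.*

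*There is $\delta_0>0$ such that the following holds under Assumptions 1 and 2, for fixed $\rho$ and $\delta\le\delta_0$. For some $c>0$, with probability tending to one as $|V|\to\infty$, both technologies have adopters at every time $t\le e^{c|V|}$.*

**Proof.** By (P2) and Proposition 9(iii), it suffices to find, for one fixed $n\ge n_0(\epsilon,K)$, a chain whose length is proportional to $|V|$.

For tori, use Case 1 of Proposition 8 with $V_u=\{u,u+(1,0),u+(0,1)\}$ and $b=3$. The reservoir lies in a planar square with at most $n$ vertices. Pack the torus with parallel copies of this square, and traverse them in snake order.

For expanders, there is $r=O(h^{-1}\log n)$ such that every ball of radius $r$ has at least $n$ vertices, once $|V|>2n$. Choose a maximal set of centers at mutual distances greater than $2r$. A breadth-first forest from these centers partitions $V$ into trees of diameter at most $4r$, each with at least $n$ vertices. Split them into subtrees with between $\sqrt n$ and $n$ vertices. For large $n$, these pieces are $n$-reservoirs of equal period, by Proposition 6.

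Let $m=\lfloor|V|/(2n)\rfloor$. Any $m$ pieces cover at most half of $V$, so they are adjacent to at least $hm/n$ other pieces. Following Krivelevich (2019), run a depth-first search on the graph of pieces until exactly $m$ pieces are finished. All their other neighbors then lie on the stack, which is a path. This path is the required chain. ∎

### 4.4 Failure on the line

The final result shows that Theorem 10 does not extend to all infinite transitive graphs.

**Proposition 12.** *Let $G=\mathbb Z$, $W_{i,i\pm1}=1/2$, $x(0)=0$ and $\lambda=0$. Let the other parameters be independent of $i$, with $\gamma^{[k]}\le1/3$ and $\delta^{[k]}>0$. Suppose that individuals start independently in $A^{[1]}$ or $A^{[2]}$ with equal probability. Then almost surely each individual switches only finitely many times.*

**Proof.** Call an edge an *interface* if its endpoints have different colors. An interface is *spent* at time $t\ge1$ if both endpoints are dissatisfied at times $t-1$ and $t$, and *active* otherwise. Let $y(t)$ be the probability that a given edge is an active interface.

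If $i$ switches to $k$ in the step from $t$ to $t+1$, then some neighbor was in $A^{[k]}$ at time $t-1$. Call it $f(i)$, preferring the left one. The edge between $i$ and $f(i)$ is an active interface at time $t$. If $i$ does not switch, set $f(i)=i$. In both cases, the new color of $i$ is the old color of $f(i)$.

Let the *span* of the edge $\{i,i+1\}$ be the set of edges between $f(i)$ and $f(i+1)$. The span of each interface that is active at time $t+1$ contains an interface that is active at time $t$. Each edge lies in exactly one span, unless its endpoints copy each other. In that case, called a *swap*, it lies in three. Call it a *loss* when an active interface becomes spent. Such an edge lies only in its own span. By translation invariance,

$$
y(t+1)\le y(t)-\mathbb P(\text{loss in step }t)+2\,\mathbb P(\text{swap in step }t).
$$

A swap requires an active interface with both endpoints dissatisfied. From there, a swap has probability at most $1/9$ and a loss at least $4/9$. Thus $y(t+1)\le y(t)-\frac12\mathbb P(\text{loss in step }t)$, and the loss probabilities are summable.

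Any active interface is lost within two steps with probability bounded below: it suffices that its adopters become dissatisfied and that neither endpoint adopts. Hence $\sum_ty(t)<\infty$. Every switch occurs across an active interface, so each individual has finite expected number of switches. ∎

**Remark 13 (Advertising cannot exclude a rival).** Theorems 10 and 11 use the opinion layer only through Proposition 1. They remain true if the predispositions in (2) are replaced by arbitrary non-anticipating controls in $[0,1]$, such as a campaign by the superior firm.

**Remark 14 (Slow dissatisfaction is needed).** Let $x(0)=0$, let $\lambda$ and $\xi$ be constant, and let $b$ bound all the $\beta_i^{[k]}$ and $\gamma_i^{[k]}$. The suprema $\bar a$ and $\bar x$ of the expected adoption indicators and opinions satisfy $\bar a(t+1)\le(1-\delta)\bar a(t)+b\bar x(t)$ and $\bar x(t+1)\le\lambda\bar x(t)+\xi\bar a(t)$. Adoption therefore vanishes exponentially fast if $b\xi<\delta(1-\lambda)$.

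## 5. Conclusion

The coexistence found by Alutto et al. (2026a) does not depend on averaging or on positive predispositions. When switching is fast enough, it persists among discrete individuals, for any fixed quality ratio, on every transitive network of superlinear growth. On tori of dimension at least two and on expanders it lasts for an exponentially long time.

Three questions remain open. Our threshold $\delta_0$ is very small and depends on $K$, and we do not know whether it is enough for $K\delta$ to lie below a constant independent of $K$. Transitive graphs of linear growth other than the line, such as ladders, are covered by neither Theorem 10 nor Proposition 12. Finally, with three or more technologies a dissatisfied user has a choice of destination, and Lemma 3 no longer controls which technologies survive.
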